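# LOWER BOUNDS FOR STOPPING TESTS AND PRIMAL RECOVERY IN BREGMAN PROXIMAL BUNDLE METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much an interior proximal bundle method can certify about its own accuracy. The stabilizing term is a smooth separable Bregman distance on the positive orthant, and the step size and starting point are fixed. The objective is convex and Lipschitz, with a minimizer in the unit cube. Firstly, we determine the worst-case error of the stopping test in Harada's doubly inexact method, up to constant factors. With tolerance $\epsilon$, it has order $1/\log(1/\epsilon)$ for the entropy, and it is never $O(\sqrt\epsilon)$. Secondly, for the entropy with exact data and unit step, we treat arbitrary tests that forget the first $\alpha k$ of $k$ decrease steps. Let the slopes be bounded by $L$, and let the iterates converge like $e^{-\rho k}$. If $\alpha<\rho/L$, one such test certifies an exponentially small error. If $\alpha>\rho/L$, there is a problem on which no such test certifies an error below $c/k$. Thirdly, if inactive cuts are deleted after a fixed number of iterations, primal recovery can fail on a strictly feasible linear program with exact data.

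**Key words.** bundle method, Bregman distance, stopping criterion, lower bound, primal recovery

**AMS subject classifications.** 90C25, 90C60, 65K05

## 1. Introduction

We consider the non-smooth convex problem
$$\text{minimize } f(x),\quad x\in\mathbb R^n_+ .$$

A proximal bundle method keeps a centre and a set of cuts. It minimizes the maximum of the cuts plus a stabilizing term, and it moves the centre when the resulting trial point gives enough descent. Building on Kiwiel [10, 11], Harada [9] introduced the doubly inexact interior proximal bundle method (DIIPBM). It admits errors in the oracle and in the subproblem, and it is stabilized by a proximal distance in the sense of Auslender and Teboulle [1].

DIIPBM keeps two features of the quadratic method. It stops when the step and the predicted decrease are small, and in Lagrangian relaxation it reads a primal point off the current bundle. We show how far these features extend to Bregman distances. Throughout, the step size is constant and Bregman distances satisfy (H1) and (H2) of Section 3. We describe our results and the earlier work in three parts.

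Firstly, we consider the stopping test of DIIPBM. Chen, Li and So [8] showed that Bregman stationarity measures can vanish near non-stationary boundary points, and that a method started close enough to such a point stays there arbitrarily long. We fix the starting point $(1,\dots,1)$ and ask how large the error can then be at termination. For Lipschitz convex functions with a minimizer in the unit cube, Theorem 4.3 gives the exact order. It is $1/\log(1/\epsilon)$ for the entropy and $\epsilon^{(1-p)/(2-p)}$ for the power kernel of [9]. The quadratic distance and the second-order distances of [2] give $O(\epsilon)$.

Secondly, we ask whether another test can do better. The a priori error bound is $O(1/k)$, as in [6], but Bregman methods often converge much faster [3]; see [7] for recent convergence theory. Such results do not tell a user when the accuracy has been reached. Nemirovski, Onn and Rothblum [13] obtain computable error bounds from convex combinations of cuts. We allow any function of the recent history and of the iteration counter. For the entropy with exact data and unit step, Theorem 4.7 finds a sharp threshold. If the slopes are bounded by $L$ and the iterates converge like $e^{-\rho k}$, a test may forget any initial fraction $\alpha<\rho/L$ of the run and still certify linear convergence. For $\alpha>\rho/L$, there is a single problem on which no test improves the order of the a priori bound at any late iteration. We know of no earlier lower bound of this kind.

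Thirdly, we consider primal recovery. For the quadratic distance, the current bundle yields asymptotically optimal primal points [10]. For Bregman multiplier methods, general results concern averages over the whole run [16, 17, 12]. Theorem 5.2 of [9] avoids averaging under a condition (AL1), and [9, Section 5.2] asserts this condition for the entropy, the power kernel and the $\varphi$-divergences of class $\Phi_1$. That argument infers $\limsup x^k_j/x^{k-1}_j\le1$ from $x^k_j\to0$, which is not valid. Theorems 5.1 and 5.2 show that primal recovery itself can fail for these distances (with smooth kernels) when inactive cuts are kept for a bounded time. The examples are linear programs with exact data, and the dual iterates do converge to a solution.

Several ideas in our constructions have precedents. Replacing an objective by the maximum of the observed cuts is the resisting-oracle argument of [14]. Convex functions are built around prescribed trajectories in [4]. The slow return of a coordinate that was pushed towards the boundary is exploited for games in [5], and cycles of multiplicative updates are known for AdaBoost [15].

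Section 2 restates the algorithm and Section 3 describes the distances. Section 4 treats stopping tests, Section 5 treats Lagrangian relaxation, and Section 6 lists open questions.

We write $f^*$ for the optimal value, $\mathbf 1=(1,\dots,1)$, and $e_j$ for the unit vectors. Scalar functions act on vectors componentwise. The relation $a\asymp b$ means that $a/b$ lies between two positive constants. The class $\mathcal P(n,L)$ consists of the convex functions $f:\mathbb R^n\to\mathbb R$ with $|f(x)-f(y)|\le L\|x-y\|_1$ whose minimum over $\mathbb R^n_+$ is attained in $[0,1]^n$.

## 2. The algorithm

At a point $y^i$, the oracle returns an affine function $\ell_i\le f$ on $\mathbb R^n$, called a cut, with slope $g^i$. We put $\tilde f(y^i)=\ell_i(y^i)$ and $\eta_i=f(y^i)-\tilde f(y^i)$. If $f\in\mathcal P(n,L)$, then $\|g^i\|_\infty\le L$. A bundle $I_k$ defines the model $\check f_k=\max_{i\in I_k}\ell_i$. We take the step size equal to one, since any other constant can be absorbed into the distance $d$.

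**Algorithm DIIPBM** [9]. Choose $m\in(0,1)$, $\epsilon>0$ and $x^0=y^0>0$. Call the oracle at $y^0$ and put $I_0=\{0\}$. For $k=0,1,\dots$, do the following.

- **Step 1.** Find $y^{k+1}>0$ and convex weights $w^k_i$, $i\in I_k$, such that the aggregate cut $\bar\ell_k=\sum_i w^k_i\ell_i$ and its slope $s^k$ satisfy
$$s^k+\nabla_1d(y^{k+1},x^k)=0,\qquad \check f_k(y^{k+1})-\bar\ell_k(y^{k+1})\le\gamma_k. \tag{2.1}$$
- **Step 2.** Call the oracle at $y^{k+1}$.
- **Step 3.** Put $\delta_k=\tilde f(x^k)-\check f_k(y^{k+1})$ and $\hat\eta_k=f(x^k)-\tilde f(x^k)$. If $\tilde f(x^k)-\tilde f(y^{k+1})\ge m\delta_k$, set $x^{k+1}=y^{k+1}$ (decrease step). Otherwise set $x^{k+1}=x^k$ (null step).
- **Step 4.** After a prescribed number of consecutive null steps, evaluate $f$ exactly at the centre.
- **Step 5.** Stop if $\max\{\|y^{k+1}-x^k\|,|\delta_k|,\gamma_k,\hat\eta_k\}\le\epsilon$.
- **Step 6.** Choose $I_{k+1}$ containing $k+1$ and every $i$ with $w_i^k>0$.

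A *run* is a finite or infinite execution of these steps. Its *total error* is $\sum_k(\eta_k+\gamma_k)$, and it is *exact* if this sum is zero. For every minimizer $x^*$ we have $\bar\ell_k(x^*)\le f^*$. Hence, at every iteration,
$$f(x^k)-f^*\le\hat\eta_k+\delta_k+\gamma_k+\langle s^k,y^{k+1}-x^*\rangle. \tag{2.2}$$

All our examples are verified by the following lemma.

**Lemma 2.1.** *Let $\ell_k\le f$ be cuts with slopes $g^k=-\nabla_1d(x^{k+1},x^k)$, and let $k-1,k\in I_k$ for $k\ge1$. Suppose that for each $k$,*

- (R1) $\ell_k(x^k)=f(x^k)$;
- (R2) $\ell_k(x^{k+1})\ge\ell_i(x^{k+1})$ *for all* $i\in I_k$;
- (R3) $f(x^{k+1})-\ell_k(x^{k+1})\le(1-m)\langle g^k,x^k-x^{k+1}\rangle$.

*Then these data form an exact run, Step 5 apart. Every step is a decrease step, $\bar\ell_k=\ell_k$, and $\delta_k=\langle g^k,x^k-x^{k+1}\rangle$.*

*Proof.* By (R1), $\ell_k$ is an exact oracle answer at $x^k$. By (R2), the point $x^{k+1}$ and the weight $w^k_k=1$ satisfy (2.1) with $\gamma_k=0$, and $\delta_k$ has the stated value. Finally, (R3) gives $f(x^k)-f(x^{k+1})=\delta_k-[f(x^{k+1})-\ell_k(x^{k+1})]\ge m\delta_k$. ∎

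We call such a run *simple*. For the distances below, every coordinate makes a non-negative contribution to $\langle s^k,x^k-y^{k+1}\rangle$.

## 3. Interior proximal distances

**3.1. Bregman distances.** Let $D_h(\xi,x)=h(\xi)-h(x)-h'(x)(\xi-x)$ and $d(y,x)=\sum_jD_h(y_j,x_j)$. We assume the following.

- (H1) $h:[0,\infty)\to\mathbb R$ is continuous, it is $C^2$ with $h''>0$ on $(0,\infty)$, and $h'(0+)=-\infty$.
- (H2) $D_h(1,x)\to\infty$ as $x\to\infty$.

Adding an affine function, we arrange that $h(1)=h'(1)=0$. Put $\theta(x)=-h'(x)$, and let $X$ be the inverse function of $\theta$. The equation in (2.1) becomes
$$\theta(y^{k+1})=\theta(x^k)+s^k. \tag{3.1}$$
On $[0,\infty)$, the function $X$ decreases from $1$ to $0$ and has the finite integral $h(0)$. Therefore
$$\theta X(\theta)\to0\quad(\theta\to\infty). \tag{3.2}$$

The two kernels considered in [9] satisfy (H1) and (H2). Up to affine terms, they are

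- the entropy $x\log x$, with $X(\theta)=e^{-\theta}$;
- the power kernel $(px-x^p)/(1-p)$, $0<p<1$, with $X(\theta)=(1+\frac{1-p}{p}\theta)^{-1/(1-p)}$.

The next estimate is the standard consequence of the three-point identity [6].

**Lemma 3.1.** *For every minimizer $x^*$ and every run with total error at most $E$,*
$$d(x^*,x^k)+\sum_{i}(f(x^i)-f^*)\le C_0:=d(x^*,x^0)+\frac{f(x^0)-f^*+2E}{m},$$
*where the sum is over the decrease steps $i<k$.*

*Proof.* At a decrease step, the identity gives $\langle s^i,x^{i+1}-x^*\rangle\le d(x^*,x^i)-d(x^*,x^{i+1})$. Step 3 gives $m\delta_i\le f(x^i)-f(x^{i+1})+\eta_{i+1}$. Insert both bounds into (2.2) and sum. Each centre is left at most once, so the terms $\hat\eta_i+\gamma_i$ add up to at most $E$. ∎

The accuracy of Step 5 will be expressed by the function
$$\Gamma(\epsilon)=\sup\Big\{\frac s\theta\ \Big|\ \theta\ge1,\ 0<s\le L,\ X(\theta)-X(\theta+s)\le\epsilon\Big\}. \tag{3.3}$$

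**Lemma 3.2.** *As $\epsilon\to0$, the following hold.*

(i) *$\Gamma(\epsilon)/\sqrt\epsilon\to\infty$.*

(ii) *$\Gamma(\epsilon)\asymp1/\log(1/\epsilon)$ for the entropy, and $\Gamma(\epsilon)\asymp\epsilon^{(1-p)/(2-p)}$ for the power kernel.*

*Proof.* Fix $\kappa>0$ and put $T=\kappa/\sqrt\epsilon$. The interval $[T,2T]$ contains $\lfloor T/L\rfloor$ consecutive intervals of length $L$. On one of them, $X$ drops by at most $X(T)/\lfloor T/L\rfloor$, which is $o(T^{-2})=o(\epsilon)$ by (3.2). Thus $\Gamma(\epsilon)\ge L/(2T)=L\sqrt\epsilon/(2\kappa)$ for small $\epsilon$. Since $\kappa$ is arbitrary, (i) follows.

For the two kernels, $X(\theta)-X(\theta+s)\asymp s/Y(\theta)$ on the range $\theta\ge1$, $0<s\le L$. Here $Y(\theta)=e^\theta$ and $Y(\theta)=\theta^{(2-p)/(1-p)}$, respectively. Hence $\Gamma(\epsilon)\asymp\sup_{\theta\ge1}\theta^{-1}\min\{1,\epsilon Y(\theta)\}$. Since $Y(\theta)/\theta$ increases, the supremum is attained where $Y(\theta)=1/\epsilon$. This gives (ii). ∎

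**3.2. $\varphi$-divergences.** Let $\varphi$ be $C^2$ on $(0,\infty)$, with $\varphi''>0$ and $\varphi(1)=\varphi'(1)=0$. For $r\in\{1,2\}$ and $\sigma\ge0$, put
$$d(y,x)=\sum_jx_j^r\,\varphi(y_j/x_j)+\frac\sigma2\|y-x\|^2. \tag{3.4}$$
The class $\Phi_1$, used with $r=1$, is defined by $1-1/t\le\varphi'(t)/\varphi''(1)\le\log t$. It includes the entropy. The class $\Phi_2$, used with $r=2$, has $t-1$ in place of $\log t$.

The class $\Phi_2$ is our benchmark. As in [2], its two inequalities show that $s=-\nabla_1d(y,x)$ satisfies
$$\langle s,y-x^*\rangle\le\|y-x\|\,\big(\varphi''(1)\|x-x^*\|+\sigma\|y-x^*\|\big).$$
By (2.2), Step 5 then guarantees an error $O(\epsilon)$ on bounded sets. Moreover, an exact decrease step has $\sigma\|y^{k+1}-x^k\|^2\le\delta_k\le(f(x^k)-f^*)/m$. So, for $\sigma>0$, the last decrease step alone certifies linear convergence whenever it occurs.

## 4. Stopping tests

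In this section, $d$ is a Bregman distance satisfying (H1) and (H2).

**4.1. The test of DIIPBM.** Fix $h$, $m$, $L$, $n\ge2$ and $E\ge0$. Consider all $f\in\mathcal P(n,L)$ and all runs from $x^0=\mathbf 1$ with total error at most $E$ that are stopped by Step 5. Let $G(\epsilon)$ be the supremum of $f(x^k)-f^*$ at the stopping iteration. Constants may depend on the fixed data.

**Proposition 4.1.** *$G(\epsilon)=O(\Gamma(\epsilon))$ as $\epsilon\to0$.*

*Proof.* Let $\epsilon\le1$, and take a minimizer $x^*\in[0,1]^n$. Then $C_0\le nh(0)+(nL+2E)/m$. Write $x,y,s$ for $x^k,y^{k+1},s^k$ at the stopping iteration. Since $\langle s,y-x\rangle\le0$, (2.2) gives
$$f(x)-f^*\le3\epsilon+\sum_j|s_j|\,|x_j-x_j^*|.$$

Suppose that $\theta(x_j)\ge1+L$. By (3.1), $\theta(x_j)$ and $\theta(y_j)$ are at least $1$ and differ by $|s_j|$. As $|x_j-y_j|\le\epsilon$, (3.3) yields $|s_j|\le\Gamma(\epsilon)\theta(x_j)$. We also have
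$$\theta(x_j)(x^*_j-x_j)=D_h(x_j^*,x_j)+h(x_j)-h(x_j^*),$$
and $0\le h\le h(0)$ on $[0,1]$. By Lemma 3.1, these coordinates contribute at most $(C_0+nh(0))\Gamma(\epsilon)$ in total.

Suppose that $\theta(x_j)<1+L$. If $x_j\ge1$, then $D_h(1,x_j)\le D_h(x_j^*,x_j)\le C_0$. By (H2), $x_j$ is therefore bounded by a constant $R$. Thus $x_j,y_j\in[X(1+2L),R+1]$. Since $h'$ is Lipschitz on this interval, these coordinates contribute $O(\epsilon)$. Lemma 3.2(i) completes the proof. ∎

**Proposition 4.2.** *There is $c>0$ with the following property. For every small $\epsilon$, some $f\in\mathcal P(2,L)$ with three affine pieces has an exact run from $\mathbf 1$ that stops with error at least $c\,\Gamma(\epsilon)$. This holds for every choice of bundles, and at both the last centre and the last trial point.*

*Proof.* Take a pair in (3.3) that attains at least half the supremum, and replace $s$ by $\min\{s,1\}$. The new pair $(\theta,s)$ is admissible and $s/\theta\asymp\Gamma(\epsilon)$. We have $\theta\to\infty$ as $\epsilon\to0$, because bounded $\theta$ would force $s=O(\epsilon)$, contrary to Lemma 3.2(i). Put
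$$K=\Big\lceil\frac{\theta+s}L\Big\rceil,\quad a=\frac{\theta+s}K,\quad\mu=\frac LK,\quad\zeta=\frac{X(L)}{2K},\quad y=(X(\theta),X(L)).$$
Then $K\asymp\theta$ and $a,\mu\le L$. Define
$$A(x)=a(x_1-y_1)+\mu(x_2-y_2),\qquad B(x)=-s(x_1-y_1),\qquad f=\max\{A,B,-s\zeta\}.$$
For small $\epsilon$, the point $x^*=(y_1+\zeta,0)$ lies in $[0,1]^2$. It satisfies $B(x^*)=-s\zeta$ and $A(x^*)\le-L\zeta$. Hence $f\in\mathcal P(2,L)$ and $f^*=-s\zeta$.

Let $x^k=(X(ak),X(\mu k))$ for $k\le K$, and let $x^{K+1}=y$. Take $\ell_k=A$ for $k<K$ and $\ell_K=B$. These data satisfy (3.1). Put
$$\delta_*=\mu\min_{k<K}(x_2^k-x_2^{k+1})\ge\mu^2\min_{[0,L]}|X'|.$$
Since $\mu\asymp1/\theta\ge s/\theta$, Lemma 3.2(i) gives $(1-m)\delta_*>(2L+1)\epsilon$ for small $\epsilon$.

We have $x_1^k-y_1\ge-\epsilon$ for $k\le K$. For $k<K$, it follows that
$$A(x^k)\ge\delta_*-L\epsilon>L\epsilon\ge B(x^k).$$
Also $B(x^K)>0>A(x^K)$. This proves (R1). For $k<K$, all cuts in the bundle equal $A$, and $A(y)=B(y)$. This proves (R2). The left side of (R3) vanishes except at $k=K-1$, where it is at most $2L\epsilon<(1-m)\delta_*$. So Lemma 2.1 applies.

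For $k<K$ we have $\delta_k\ge\delta_*>\epsilon$, and the method continues. At $k=K$ we have $\|y-x^K\|\le\epsilon$ and $\delta_K=s(y_1-x_1^K)\le\epsilon$, and it stops. Finally,
$$f(x^K)-f^*\ge f(y)-f^*=s\zeta\asymp s/\theta\asymp\Gamma(\epsilon).\qquad∎$$

Adding variables on which $f$ does not depend extends the example to every $n\ge2$. We have proved the following.

**Theorem 4.3.** *Under (H1) and (H2), $G(\epsilon)\asymp\Gamma(\epsilon)$ as $\epsilon\to0$. In particular, $G(\epsilon)/\sqrt\epsilon\to\infty$. The order is $1/\log(1/\epsilon)$ for the entropy and $\epsilon^{(1-p)/(2-p)}$ for the power kernel.*

The exponent $1/2$ in the general statement cannot be lowered, as the power kernels with small $p$ show.

The example also limits the more general inexactness asked for in [9, Section 7]. Since $\delta_K\le\epsilon$, the centre $x^K$ solves its own subproblem to within $\epsilon$ in value. A subproblem solver with this fixed tolerance may return $x^K$ forever, leaving an error of order $\Gamma(\epsilon)$.

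**4.2. Arbitrary tests.** From now on, runs are exact and Step 5 is switched off. We renumber the centres so that $x^k$ is the centre after $k$ decrease steps. Fix $h,m,n,L,x^0$ and integers $K=K(k)\le k$.

**Definition 4.4.** The *record* $\mathcal R_k$ consists of the iteration counters and all trial points, oracle cuts and aggregate cuts, from the oracle call at $x^K$ to the oracle call at $x^k$, both included. A *certificate* is any function $U$ of the record such that
$$f(x^k)-f^*\le U(\mathcal R_k)$$
for every $f\in\mathcal P(n,L)$, every exact run from $x^0$, and every $k$.

A stopping test that guarantees accuracy $\epsilon$ is a certificate with values $\epsilon$ and $+\infty$. No computability is required. Since $f(x^k)$ does not increase, Lemma 3.1 shows that $U=C/k$ is a certificate for a suitable constant $C$.

A certificate may thus exploit the fact that the record was produced by the algorithm from $x^0$. To bound it from below, we must supply a complete alternative history. The next lemma does this with one extra variable.

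**Lemma 4.5.** *Let $F\in\mathcal P(n-1,L)$ satisfy $F^*=F(0)=0$, and let $(p^k,\ell_k)$ be a simple run on $F$, with slopes $g^k$. Put $\tau_*=X(L)$ and*
$$f(p,\tau)=F(p)+L\max\{\tau-\tau_*,0\}.$$
*Then $f\in\mathcal P(n,L)$ has a simple run with $x^0=(p^0,1)$ and $x^k=(p^k,\tau_*)$ for $k\ge1$. Suppose that $1\le K\le k$, and that some $v\ge0$ with $\|v\|_1=1$ satisfies*
$$\langle g^i,v\rangle\le-b<0\qquad(K\le i\le k). \tag{4.1}$$
*Then every certificate satisfies $U(\mathcal R_k)\ge b\tau_*/(2K)$ on this run.*

*Proof.* Define $f_K(p,\tau)=F(p)+(L/K)\max\{\tau-\tau_*,0\}$. Put $\tau^i=X(L\min\{i,K\}/K)$ and
$$\ell_i^K(p,\tau)=\begin{cases}\ell_i(p)+(L/K)(\tau-\tau_*),&i<K,\\ \ell_i(p),&i\ge K.\end{cases}$$
We claim that the points $(p^i,\tau^i)$ and these cuts form a simple run on $f_K$, with the same bundles as before. Equation (3.1) and (R1) are immediate. In (R2) at iteration $i$, all cuts have the same $\tau$-term if $i<K$, and all $\tau$-terms vanish if $i\ge K$. In (R3), the left side is unchanged and the right side does not decrease.

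For $K=1$ this is the asserted run on $f$. For general $K$, the runs on $f$ and $f_K$ have the same record $\mathcal R_k$.

Now put $\zeta=\tau_*/(2K)$ and
$$\hat f=\max\{\ell^K_0,\dots,\ell_k^K,\,-b\zeta\}.$$
Since $f_K\ge0$ on the orthant, $\hat f$ agrees with $f_K$ at $(p^i,\tau^i)$ for $i\le k$. Up to the oracle call at $x^k$, the run on $f_K$ is therefore also a run on $\hat f$.

Let $\hat x=(\zeta v,0)\in[0,1]^n$. Note that $\ell_i(0)\le0$ and $b\le L$. For $i<K$,
$$\ell^K_i(\hat x)\le L\zeta-L\tau_*/K=-L\zeta\le-b\zeta.$$
For $K\le i\le k$, (4.1) gives $\ell_i^K(\hat x)\le-b\zeta$. Hence $\hat f\in\mathcal P(n,L)$ has optimal value $-b\zeta$, while $\hat f(x^k)\ge0$. The certificate must be valid for $\hat f$, so $U(\mathcal R_k)\ge b\zeta$. ∎

We next construct a linearly convergent run in which, over every window $[\alpha k,k]$ with $k$ large, some coordinate keeps growing.

**Lemma 4.6.** *Let $h$ be the entropy and let $0<\alpha<1$. Suppose that $\omega>1$, $N\in\mathbb N$ and $\rho>0$ satisfy*
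$$\rho<L\chi,\qquad\chi:=\alpha/\omega-\omega^{-N}.$$
*Put $b=(L\chi-\rho)/2$. There is $F\in\mathcal P(N+1,L)$, with $F^*=F(0)=0$, that has a run $(p^k,\ell_k)$ from $\mathbf 1$ with the following properties.*

(i) *The run is simple for every choice of bundles, and $\|p^k\|=O(e^{-\rho k})$.*

(ii) *For every large $k$ there is a coordinate $j$ such that $g^i_j=-b$ for all $i\in[\alpha k,k]$.*

*Proof.* We first prescribe the slopes. Put $\beta=\alpha/\omega$, $T_i=T_0\omega^i$ and $J_i=[T_i,T_i/\beta]$, where $T_0$ will be chosen large. The coordinates are numbered $0,\dots,N$. For $t=0,1,\dots$ and $1\le j\le N$, let
$$g_0^t=\rho+\frac{L-\rho}{(t+1)^2},\qquad g^t_j=\begin{cases}-b,&t\in J_i\text{ for some }i\ge0,\ i\equiv j\pmod N,\\ L,&\text{otherwise.}\end{cases}$$
Put $p^t=\exp(-\sum_{i<t}g^i)$, in accordance with (3.1). If $T_i\le\alpha k<T_{i+1}$, then $[\alpha k,k]\subset J_i$. This proves (ii).

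Next we estimate $p^t$. Fix $j\ge1$ and $t$, and let $J_i$ be the last interval assigned to $j$ with $T_i\le t$. Coordinate $j$ has slope $L$ on $(T_i\omega^{-N}/\beta,T_i)$ and on $(T_i/\beta,t)$, the latter possibly empty. These intervals have total length
$$\chi T_i/\beta+\max\{t-T_i/\beta,0\}\ge\chi t.$$
So at least $\chi t-2$ of the first $t$ slopes equal $L$. This is also true if there is no such $J_i$. Consequently,
$$p_j^t\le e^{2L}e^{-(\rho+b)t}\quad(j\ge1),\qquad e^{-2L}e^{-\rho t}\le p_0^t\le e^{-\rho t}. \tag{4.2}$$

Put $\Delta^t=p^t-p^{t+1}$. We claim that, if $T_0$ is large,
$$(k-t)\langle g^k-g^t,\Delta^t\rangle\le0\qquad\text{for all }k,t. \tag{4.3}$$
Let $k\ne t$. Since $g_0^t$ decreases and $\Delta_0^t>0$, coordinate $0$ contributes to the inner product with the required sign. By (4.2), its contribution has absolute value at least $c_1(t+2)^{-3}e^{-\rho t}$. The other coordinates contribute at most $c_2e^{-(\rho+b)t}$ in absolute value. The positive constants $c_1,c_2$ do not depend on $k$ or $T_0$. Choose $T_0$ so that the first bound exceeds the second for all $t\ge T_0$.

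If $t<T_0$ and $j\ge1$, then $\Delta_j^t>0$. Moreover, $g^k_j=L$ for $k\le t$ and $g_j^k\le L$ for $k>t$. So every coordinate has the required sign, and (4.3) is proved.

Now define
$$F_k=\sum_{t\ge k}\langle g^t,\Delta^t\rangle,\qquad\ell_k(p)=F_k+\langle g^k,p-p^k\rangle,\qquad F=\sup_k\ell_k.$$
We have
$$\ell_k(p^i)-F_i=\begin{cases}\sum_{t=i}^{k-1}\langle g^k-g^t,\Delta^t\rangle,&i<k,\\[2pt] \sum_{t=k}^{i-1}\langle g^t-g^k,\Delta^t\rangle,&i>k.\end{cases}$$
Both sums are non-positive by (4.3). Hence $F$ is finite and $L$-Lipschitz for $\|\cdot\|_1$, and $F(p^i)=F_i$. Since $\ell_k(p^{k+1})=F_{k+1}$, the cut $\ell_k$ is tight at both $p^k$ and $p^{k+1}$. This gives (R1)–(R3) for every bundle.

Finally, $F(0)=\lim F_k=0$ and $\ell_k(0)\to0$. The average of $\ell_0,\dots,\ell_{k-1}$ has slope $-k^{-1}\log p^k$, which is positive for large $k$. Letting $k\to\infty$ shows that $F\ge0$ on the orthant. ∎

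**Theorem 4.7.** *Let $h$ be the entropy, $x^0=\mathbf 1$, $0<\alpha<1$, $\rho>0$ and $K(k)=\lceil\alpha k\rceil$.*

(i) *Suppose that $\alpha<\rho/L$. For every $n$ there is a certificate, independent of $\rho$, with the following property. On every exact run such that $\|x^k-x^*\|=O(e^{-\rho k})$ for a minimizer $x^*$,*
$$U(\mathcal R_k)=O(e^{-\alpha\rho k}).$$

(ii) *Suppose that $\alpha>\rho/L$. There are $n$, $c>0$, $f\in\mathcal P(n,L)$ and an exact run with $\|x^k-x^*\|=O(e^{-\rho k})$ for a minimizer $x^*$, on which every certificate satisfies*
$$U(\mathcal R_k)\ge c/k\qquad\text{for all large }k.$$
*If $\rho<\alpha^2L/4$, one can take $n=4$.*

*Proof.* For (i), let $\bar\ell_i$ be the aggregate cut of the step from $x^i$ to $x^{i+1}$. If $K=k$, put $U=+\infty$. Otherwise put
$$\bar\ell=\frac1{k-K}\sum_{i=K}^{k-1}\bar\ell_i,\qquad U(\mathcal R_k)=f(x^k)-\min_{[0,1]^n}\bar\ell.$$
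This is a certificate, because $\bar\ell\le f$ and the cube contains a minimizer.

We have $\bar\ell_i(x^{i+1})=f(x^i)-\delta_i$ and $\delta_i\le(f(x^i)-f^*)/m$. Since the slopes are bounded,
$$\bar\ell(x^*)\ge f^*-O(e^{-\rho K}). \tag{4.4}$$
By (3.1), the slope of $\bar\ell$ is $\bar s=(\log x^K-\log x^k)/(k-K)$. If $x_j^*>0$, then $|\bar s_j|=O(e^{-\rho K})$. If $x_j^*=0$, then for large $k$,
$$-\log x_j^k\ge\rho k-O(1)>LK\ge-\log x_j^K,$$
so $\bar s_j>0$. Together with (4.4), this gives $\min_{[0,1]^n}\bar\ell\ge f^*-O(e^{-\rho K})$, and (i) follows.

For (ii), choose $\omega>1$ with $\rho<L\alpha/\omega$, and then $N$ so large that $\rho<L\chi$. Apply Lemma 4.5 to the run of Lemma 4.6, with $v=e_j$. This gives the result with $n=N+2$ and $c=be^{-L}/2$. The choice $N=2$, $\omega=2/\alpha$ gives $\chi=\alpha^2/4$. ∎

In part (ii), each cut is tight at the following centre, both in the true history and in the alternative one. The lower bound therefore also holds for the exact entropic proximal point method.

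## 5. Application to Lagrangian relaxation

Consider the problem
$$\text{maximize }\psi(z)\quad\text{subject to }u(z)\le0,\ z\in Z, \tag{5.1}$$
where $Z$ is compact and convex, $\psi$ is concave and $u$ is convex. Its dual function is $\max_{z\in Z}\{\psi(z)-\langle x,u(z)\rangle\}$. An oracle point $\hat z^i$ gives the cut $\psi(\hat z^i)-\langle x,u(\hat z^i)\rangle$. The primal point proposed in [9] is $z^k=\sum_iw^k_i\hat z^i$.

Given finitely many vectors $g^i$, the function $\max_i\langle g^i,x\rangle$ is the dual function of the linear program
$$\text{maximize }0\quad\text{subject to }-\sum_iz_ig^i\le0,\ z\text{ in the unit simplex}. \tag{5.2}$$

For $M\ge2$, we say that a run has *memory $M$* if $I_k$ consists of $k$ and the cuts that were new, or had positive weight, in one of the preceding $M-1$ iterations. Step 6 permits this rule. In a simple run, the bundle then consists of the last $M$ cuts.

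**5.1. Bregman distances.** One linear program serves for all kernels.

**Theorem 5.1.** *Let $m\in(0,1)$ and $M\ge2$. There is a strictly feasible program (5.2), with $O(M^2/(1-m))$ constraints, that has the following property. For every $h$ satisfying (H1) and (H2), a suitable starting point and suitable tie-breaking in the oracle give an exact run with memory $M$ such that:*

(i) *the centres converge to the dual solution, with error $O(X(k/(2M)))=o(1/k)$;*

(ii) *every $z^k$ violates a constraint by at least $3/4$, and every convex combination of the oracle points in a bundle violates a constraint by at least $1/(2M)$;*

(iii) *after the variable of Lemma 4.5 is added, with $L=2$, every certificate with $K(k)=k-M+1$ is at least $X(2)/(4Mk)$ for $k\ge M$.*

*Proof.* Put $a=1/(2M)$ and $Q=\lceil4M/(1-m)\rceil$. The dual variables are $p_j$ for $j\in\mathbb Z/2M\mathbb Z$, and $q_{i,r}$ for $1\le i\le2M$ and $1\le r\le Q$. Let $S$ be the sum of all these variables. Define
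$$\ell_k=aS+p_k-p_{k+M},\qquad F=\max_k\ell_k.$$
The average of the $2M$ distinct cuts is $aS$. So the barycentre of the simplex is strictly feasible, and $0$ is the unique dual solution.

Define $x^k=(p^k,q^k)$ by
$$q^k_{i,r}=X(a(k+i)),\qquad p_j^k=\begin{cases}X(ak),&j\in\{k,\dots,k+M-1\},\\X(ak+1),&\text{otherwise.}\end{cases}$$
Then $\theta(x^{k+1})-\theta(x^k)$ is the slope of $\ell_k$. With $\Delta_k=X(ak)-X(ak+1)>0$, we have
$$\ell_i(x^k)=\begin{cases}aS(x^k)+\Delta_k,&i=k,\dots,k+M-1,\\aS(x^k)-\Delta_k,&i=k-M,\dots,k-1.\end{cases}$$
This gives (R1). It also shows that the last $M$ cuts agree at $x^{k+1}$, which gives (R2).

The left side of (R3) is $2\Delta_{k+1}$. The contribution of the variables $q$ to $\langle g^k,x^k-x^{k+1}\rangle$ is
$$aQ\sum_{i=1}^{2M}\big[X(a(k+i))-X(a(k+i+1))\big]=aQ\Delta_{k+1}.$$
Since $(1-m)aQ\ge2$, (R3) holds. Lemma 2.1 and (3.2) now give (i).

The slopes of $M$ consecutive cuts are affinely independent, so the weights in Step 1 are unique. Thus $z^k$ is the vertex belonging to $\ell_k$. It violates the constraint with multiplier $p_{k+M}$ by $1-a\ge3/4$.

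Let $v$ have the entry $1/M$ in the coordinates $p_{k+1},\dots,p_{k+M}$, and zero elsewhere. For $k-M<i\le k$,
$$\langle g^i,v\rangle=a-1/M=-a.$$
This proves the rest of (ii). Lemma 4.5 with $b=a$ gives (iii). ∎

**5.2. The entropy and $\varphi$-divergences.** The preceding example uses ties. For the entropy, and more generally for $\Phi_1$, the failure also occurs without ties and on an open set of starting points.

**Theorem 5.2.** *Let $d$ be given by (3.4), with $r=1$, $\sigma\ge0$, and $\varphi\in\Phi_1$ of class $C^2$ with $\varphi''>0$. Let $m\in(0,1)$ and $M\ge2$. There are a strictly feasible program (5.2) and a non-empty open set of starting points with the following property. From each of these points, the exact run with memory $M$ is unique and converges to the dual solution. At every iteration, every convex combination of the oracle points in the bundle violates a constraint by $\varphi'(2)>0$.*

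*Proof.* Let $N\ge M+3$. The dual variables are $p_j$, $j\in\mathbb Z/N\mathbb Z$, and one more variable $q$. With indices modulo $N$, put
$$\pi_0=1,\qquad\pi_1=4^{M+2-N},\qquad\pi_i=4^{i-N}\quad(2\le i\le N-1).$$
For a constant $Q>0$ to be chosen, define a reference sequence $\bar x^k$ by
$$\bar p_j^k=2^{-k}\pi_{k-j},\qquad\bar q^k=2^{-k}Q.$$
At step $k$, the variable $p_k$ is multiplied by $t_0=\pi_1/2$, and $p_{k-1}$ by $t_1=4^{-M}/2$. Every other $p_j$ is doubled, and $q$ is halved.

Put $b=\varphi'(2)$, $A=b-\varphi'(t_0)$ and $B=b-\varphi'(t_1)>0$. Define
$$\ell_k=-\varphi'(\tfrac12)\,q-b\sum_jp_j+Ap_k+Bp_{k-1},\qquad F=\max_k\ell_k.$$
A coordinate that is multiplied by $t$ at step $k$ has slope $-\varphi'(t)$ in $\ell_k$. Over $N$ steps, each coordinate is multiplied by $2^{-N}$. Since $\varphi'(t)\le\varphi''(1)\log t$, its average slope is at least $\varphi''(1)\log2$. So the program is strictly feasible, and $0$ is the unique dual solution. The same inequality shows that $A\to\infty$ as $N\to\infty$, while $B$ is fixed. Choose $N$ with $A>2B$.

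Apart from terms common to all cuts, $\ell_{k-i}(\bar x^k)$ equals $2^{-k}W_i$, where $W_i=A\pi_i+B\pi_{i+1}$. We have
$$W_i\le A/4+B<W_0\quad(1\le i\le N-1),\qquad W_i\le(A+B)\pi_1/4<W_1\quad(2\le i\le M).$$
Hence $\ell_k$ is the only maximal piece at $\bar x^k$. It is also the only maximal cut among the last $M$ at $\bar x^{k+1}$. These are strict forms of (R1) and (R2). Condition (R3) holds strictly once $(1-m)|\varphi'(\frac12)|Q>W_0-W_1$. Fix such a $Q$.

Up to scaling and cyclic shifts, these are finitely many strict homogeneous linear inequalities. So there is $\kappa>0$ such that they hold for every sequence satisfying, for some $\nu>0$,
$$|\log(x_j^k/(\nu\bar x_j^k))|\le\kappa\qquad\text{for all }j,k. \tag{5.3}$$

Now generate $x^k$ by $\nabla_1d(x^{k+1},x^k)=-g^k$. The ratio $t=x_j^{k+1}/x_j^k$ solves
$$\varphi'(t)+\sigma x_j^k(t-1)=\varphi'(\bar t),$$
where $\bar t\in\{t_0,t_1,\frac12,2\}$ is the reference ratio. The solution lies between $1$ and $\bar t$. Since $\varphi''>0$, it satisfies $|\log(t/\bar t)|\le Cx_j^k$ for a constant $C$.

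Choose $\nu$ so small that $Ce^\kappa\nu\sum_k\bar x^k_j<\kappa/2$ for all $j$. By induction on $k$, (5.3) holds whenever $|\log(x^0_j/(\nu\bar x_j^0))|<\kappa/2$ for all $j$. On this open set, Lemma 2.1 gives a simple run converging to $0$. The run is unique, because the subproblems are strictly convex and the inequalities above are strict.

Finally, each of the last $M$ cuts has slope $-b$ in the coordinate $p_{k+1}$. Every point of the bundle therefore violates the corresponding constraint by $b$. ∎

**5.3. Averaging.** Averages over the whole run are the classical remedy [16]. One may wish to discard the early, inaccurate iterations. The threshold of Theorem 4.7 determines how many can be discarded.

**Corollary 5.3.** *Consider the entropy and exact runs from $\mathbf 1$ on problems (5.1) with dual function in $\mathcal P(n,L)$, such that $\|x^k-x^*\|=O(e^{-\rho k})$ for a dual solution $x^*$. Let $0<\alpha<1$ and $\rho>0$.*

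(i) *If $\alpha<\rho/L$, the average $\bar z$ of the points $z^i$ over the decrease steps $\alpha k\le i<k$ has constraint violation $O(e^{-\alpha\rho k})$, and $\psi(\bar z)\ge f^*-O(e^{-\alpha\rho k})$.*

(ii) *If $\alpha>\rho/L$, there are a strictly feasible problem, such a run, and $b>0$ with the following property. For all large $k$, every convex combination of the points $\hat z^i$, $\alpha k\le i\le k$, violates a constraint by $b$.*

*Proof.* In the notation of the proof of Theorem 4.7, convexity gives $u(\bar z)\le-\bar s$ and $\psi(\bar z)\ge\bar\ell(0)=\bar\ell(x^*)-\langle\bar s,x^*\rangle$. The estimates proved there give (i).

For (ii), take the run of Lemma 4.6. Let $Z$ be the closed convex hull of the bounded set of pairs $(\ell_k(0),g^k)$. Put $\psi(z_0,g)=z_0$ and $u(z_0,g)=-g$. The dual function is $F$. A long average of the slopes is positive, so the problem is strictly feasible. Now apply Lemma 4.6(ii). ∎

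## 6. Conclusions and further research

For separable Bregman distances satisfying (H1) and (H2), with a constant step, we determined the order of the accuracy guaranteed by the stopping test of DIIPBM. We also showed that a bundle with bounded memory need not contain the information required for primal recovery. For the entropy, we found how much of a linearly convergent exact run must be consulted to certify its convergence. The threshold concerns which iterations are used, and not storage: a running average uses all iterations at little cost. The regularized distances of class $\Phi_2$ need only the last decrease step.

Several questions remain open. Theorem 4.7 does not cover $\alpha=\rho/L$, kernels other than the entropy, or adaptive step sizes, and its lower bound uses a non-polyhedral function. In Theorems 5.1 and 5.2, the dimension grows with the memory. We do not know whether some memory depending only on the dimension restores primal recovery for all linear programs.
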